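# Boosting as Partial Covering

Claude

*Autonomous unpublished manuscript*

## Abstract

Hatano and Warmuth showed that AdaBoost can need a number of iterations quadratic in $k$ to fit a $k$-literal disjunction, while greedy covering needs a linear number. We give a simpler proof of their lower bound, for the same instance and with the same constants. On one-sided hypotheses, AdaBoost with Bias is itself a covering algorithm that removes only part of the weight it covers. At edge $1/k$ it covers a fraction $1/k$ of the positive weight and removes a fraction $2/(k+1)$ of that. The bound then follows by tracking a single number, the remaining weight. The same observation gives an $\Omega(k^2\log m)$ bound for $m\ge 4k^2$ uniformly weighted examples when the weak hypotheses are chosen greedily.

## 1 Introduction

A boosting algorithm repeatedly reweights a set of $m$ labeled examples, asks for a weak hypothesis that beats random guessing under the current weights, and finally takes a weighted vote. If every weak hypothesis has error at most $\frac12-\frac\gamma2$, then AdaBoost [FS97] fits the examples within $O(\gamma^{-2}\log m)$ iterations. For a disjunction of $k$ literals this gives $O(k^2\log m)$ iterations, compared with $O(k\log m)$ for greedy covering.

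Hatano and Warmuth [HW03] proved that the extra factor of $k$ is real. Their Theorem 2 concerns *AdaBoost with Bias*, which follows each AdaBoost step by a second step with the constant hypothesis. They exhibit examples, an initial distribution and a legal sequence of literals for which error $\varepsilon$ requires at least $\frac{k^2}{2}\ln\frac1{2\varepsilon}-\frac k2$ iterations, and they deduce a similar bound for plain AdaBoost. Hatano and Watanabe [HWa04] later extended the accompanying upper bound for InfoBoost to $r$-of-$k$ functions.

The only proof of this lower bound that we know of is the original one. It finds closed forms for two coefficients, two normalization factors and two intermediate class weights. These are substituted into a recurrence and into a product over all past iterations. The coefficients are then used again to determine the sign of the final vote.

Our proof does without these calculations. We keep unnormalized weights on the positive examples only, and on these the normalizations and the bias step have no effect. We also never evaluate the final vote, because two examples with opposite labels agree on every hypothesis received before the last iteration.

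The instance in Section 3 is that of [HW03], where a footnote also describes covering as zeroing weights and then rebalancing the classes. Writing the update as a discount on the correctly classified examples goes back to [FS97]. Separate weights for each class are used in bipartite RankBoost [FISS03], and the balancing effect of the constant hypothesis is used in [RS09] to relate that algorithm to AdaBoost. Arguing from two indistinguishable examples is standard.

Sections 2 and 3 contain the complete proof. Section 4 is a further application, to the uniform initial distribution and the greedy choice of hypotheses. For the greedy choice, the evidence in [HW03] is experimental.

## 2 Updating the weights of the positive examples

Let $(x_i,y_i)$ be examples with labels in $\{-1,+1\}$. A $\pm1$ valued hypothesis $h$ has *edge* $\gamma$ under a distribution $D$ if its error is $\frac{1-\gamma}2$. An AdaBoost step with $h$ multiplies $D(i)$ by $\exp\{-\alpha y_ih(x_i)\}$, where $\alpha=\frac12\ln\frac{1+\gamma}{1-\gamma}$, and normalizes. Equivalently:

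**AdaBoost:** Multiply the weights of the correctly classified examples by $\frac{1-\gamma}{1+\gamma}$ and normalize.

After the step, the correctly and the incorrectly classified examples each have probability $\frac12$. In particular, a step with the constant hypothesis $\mathbf 1$ makes the distribution *balanced*: each label has probability $\frac12$.

**AdaBoost with Bias:** In iteration $t$, obtain $D_{t+1}$ from $D_t$ by a step with the weak hypothesis $h_t$ followed by a step with $\mathbf 1$.

Both algorithms output a weighted vote of the hypotheses used. We only need that this prediction is a function of the values of those hypotheses.

We say that $h$ *covers* an example if it predicts $+1$ on it, and call $h$ *one-sided* if it covers no negative example. Suppose AdaBoost with Bias starts from a balanced $D_1$ and receives one-sided hypotheses $h_t$ with edges $\gamma_t<1$. Give the positive examples weights $w_1$ proportional to $D_1$. Obtain $w_{t+1}$ from $w_t$ by multiplying the weights of the examples covered by $h_t$ by $\frac{1-\gamma_t}{1+\gamma_t}$. Let $W_t$ be the sum of the weights $w_t$.

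**Lemma 1.** *The edge of a one-sided hypothesis under $D_t$ is the fraction of $W_t$ that it covers. Moreover,*
$$W_{t+1}=\Big(1-\frac{2\gamma_t^2}{1+\gamma_t}\Big)W_t .$$

*Proof.* Normalizations and steps with $\mathbf 1$ scale all positive examples alike, so on these examples $D_t$ is proportional to $w_t$. Since $D_t$ is balanced, a one-sided hypothesis that covers a fraction $f$ of $W_t$ has error $\frac{1-f}2$, and hence edge $f$. Thus $h_t$ covers weight $\gamma_tW_t$, of which the update removes the fraction $\frac{2\gamma_t}{1+\gamma_t}$. $\square$

Covering would remove all of $\gamma_tW_t$. This is the source of the gap between $k$ and $k^2$.

## 3 The lower bound for $k$-literal disjunctions

Two rules for selecting $h_t$ from a pool are considered in [HW03].

**Minimal:** Any hypothesis of error at most $\frac12-\delta$ may be supplied, for a given threshold $\delta$.

**Greedy:** The hypothesis minimizes the normalization factor $\sqrt{1-\gamma^2}$ of the exponential update, that is, it maximizes $|\gamma|$.

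Their theorem is about the minimal rule with $\delta=\frac1{2k}$. Fix $k\ge2$ and[^1] $0<\varepsilon<\frac12(1-\frac1k)$, and put
$$q=1-\frac2{k(k+1)},\qquad r_t=\Big(1-\frac1k\Big)q^{t-1}.$$
Let $N$ be the first index with $r_N\le2\varepsilon$. Explicitly,
$$N=\left\lceil\frac{\ln(2\varepsilon)-\ln(1-\frac1k)}{\ln q}\right\rceil+1\ \ge 2 .$$

There are $N$ positive examples $x_1,\dots,x_N$ and one negative example $x_{N+1}$, all in $\{\pm1\}^N$. The pool consists of the literals $X_1,\dots,X_N$, where $X_t$ covers exactly $x_1,\dots,x_t$. All literals are one-sided, and the labels agree with the disjunction of the last $k$ of them (of all of them, if $N<k$). The initial distribution is the balanced one with
$$D_1(\{x_{t+1},\dots,x_N\})=\frac{r_t}2\qquad(1\le t<N).$$
Taking differences gives $D_1(x_1)=\frac1{2k}$ and $D_1(x_t)=\frac1{k(k+1)}(1-\frac1k)q^{t-2}$ for $1<t<N$, so this is exactly the instance of [HW03].

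In iteration $t$ the algorithm receives $X_t$. The last literal $X_N$ has error zero, and the next proposition shows that the earlier ones are legal too.

**Proposition 2.** *For $t<N$, the error of $X_t$ under $D_t$ is $\frac12-\frac1{2k}$.*

*Proof.* Take $w_1=2D_1$, so that $W_1=1$, and assume inductively that $W_t=q^{t-1}$. The positive examples missed by $X_t$ have never been covered, so they still have their initial total weight $r_t=(1-\frac1k)W_t$. By Lemma 1, $\gamma_t=\frac1k$ and $W_{t+1}=qW_t$. $\square$

**Theorem 3** (Theorem 2 of [HW03]). *On this instance, with this minimal choice of weak hypotheses, AdaBoost with Bias has error greater than $\varepsilon$ under $D_1$ until it has performed $N$ iterations. Furthermore, $N\ge\frac{k^2}2\ln\frac1{2\varepsilon}-\frac k2$.*

*Proof.* The examples $x_N$ and $x_{N+1}$ have opposite labels but agree on $\mathbf 1,X_1,\dots,X_{N-1}$. After fewer than $N$ iterations, one of them is therefore misclassified. Their probabilities are $r_{N-1}/2$ and $\frac12$, and both exceed $\varepsilon$.

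For the size of $N$, use $r_N\le 2\varepsilon$, the inequality $\ln z\le z-1$, and $k\ge2$:
$$\ln\frac1{2\varepsilon}\le\ln\frac k{k-1}+(N-1)\ln\frac1q\le\frac1{k-1}+\frac{2(N-1)}{k^2+k-2}\le\frac1k+\frac{2N}{k^2}.\qquad\square$$

Plain AdaBoost performs the same steps when it is given $X_1,\mathbf 1,X_2,\mathbf 1,\dots,X_N$. For $t<N$, the step with $X_t$ lowers the probability of the correctly classified examples from $\frac{k+1}{2k}$ to $\frac12$. The negative example is one of these, so its probability drops from $\frac12$ to $\frac{k}{2(k+1)}=\frac12-\frac1{2(k+1)}$. This is the error of the following $\mathbf 1$. The sequence is thus legal for $\delta=\frac1{2(k+1)}$, and the error exceeds $\varepsilon$ until $X_N$ arrives in iteration $2N-1$.

## 4 Uniform weights and greedy choice

Theorem 3 uses a specially designed distribution, and a weak learner that withholds a perfect literal. With Lemma 1 we can remove both features, at the cost of a smaller constant and a factor $k$ inside the logarithm.

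Let $k\ge3$ and let $m\ge2k$ be even. Let $e_j\in\{\pm1\}^k$ have $+1$ in position $j$ only. The sample contains repetitions and consists of:

- $m/2$ negative examples, all equal to $(-1,\dots,-1)$;
- one positive example $e_k$;
- $m/2-1$ positive examples, divided as evenly as possible among $e_1,\dots,e_{k-1}$.

The labels are given by $X_1\vee\dots\vee X_k$, and greedy covering finishes in $k$ iterations. The pool is $\{X_1,\dots,X_k,\mathbf 1\}$. The distribution $D_1$ is uniform, and hence balanced.

Take $w_1\equiv1$, and let $u_j$ be the current total weight of the copies of $e_j$. At the start of iteration $t$, the literal $X_j$ has edge $u_j/W_t$ and $\mathbf 1$ has edge zero. So the greedy rule gives AdaBoost with Bias a literal whose $u_j$ is largest. Ties may be broken arbitrarily.

**Proposition 4.** *In every iteration, $\gamma_t\le\frac3{k+1}$.*

*Proof.* We claim that each of $u_1,\dots,u_{k-1}$ is always at least a third of $u=\max_{j\le k}u_j$. This gives $W_t\ge u+(k-2)u/3=(k+1)u/3$, as required.

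The claim holds initially. An iteration changes only a largest weight $u$. Let $s$ be the sum and $v$ the maximum of the other $k-1$ weights. The edge is $u/(u+s)$, so $u$ becomes $u'=us/(s+2u)$, and
$$\frac1{u'}=\frac1u+\frac2s\le\frac3v .$$
Hence $u'$ is at least a third of the new maximum $\max(u',v)$. The claim persists for the unchanged weights because the maximum has not grown. $\square$

**Theorem 5.** *On this sample, with the greedy rule, AdaBoost with Bias needs more than $\frac{k^2}{18}\ln\frac m{2k}$ iterations to become consistent. For $k\ge9$, plain AdaBoost needs more than $\frac{k^2}{9}\ln\frac m{2k}$.*

*Proof.* Only $X_k$ distinguishes $e_k$ from the negative examples, so consistency requires choosing it. Suppose this first happens in iteration $T$. At that point $u_k=1$ is a largest weight, so $W_T\le k$, whereas $W_1=m/2$. By Lemma 1 and Proposition 4,
$$\frac{W_t}{W_{t+1}}\le\Big(1-\frac{18}{(k+1)(k+4)}\Big)^{-1}=1+\frac{18}{k^2+5k-14}\le e^{18/k^2}.$$
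Therefore $T-1\ge\frac{k^2}{18}\ln\frac m{2k}$.

For plain AdaBoost we show inductively that the greedy rule alternates between literals and $\mathbf 1$. The run is then a run of AdaBoost with Bias, and $X_k$ first appears in step $2T-1$.

From a balanced distribution of such a run, the rule picks a literal $X_j$ of largest edge $\gamma$, and $\gamma\le\frac3{k+1}<\frac13$. The step divides the probabilities of the correctly classified examples by $1+\gamma$ and those of the others by $1-\gamma$. Afterwards $X_j$ has edge zero. The negative examples have probability $\frac1{2(1+\gamma)}$, so $\mathbf 1$ has edge $g=\frac\gamma{1+\gamma}$. For $i\ne j$, the copies of $e_i$ have total probability $p$ with
$$0<p\le\frac\gamma{2(1-\gamma)}<g .$$
The literal $X_i$ agrees with $-\mathbf 1$ except on these copies, so its edge is $2p-g$, which lies strictly between $-g$ and $g$. Thus $\mathbf 1$ is chosen next. $\square$

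For $m\ge4k^2$ we have $\ln\frac m{2k}\ge\frac12\ln m$, so both bounds are $\Omega(k^2\log m)$.

**Conclusion:** On one-sided hypotheses of edge $\gamma$, covering removes a fraction $\gamma$ of the positive weight per iteration, and AdaBoost with Bias removes a fraction $2\gamma^2/(1+\gamma)$. This identity yields the lower bound of Hatano and Warmuth as well as a version for the greedy rule. We have not analyzed the random samples of their experiments, in which the sets covered by different literals overlap.

[^1]: For larger $\varepsilon$ the formula for $N$ gives $N\le1$ and the bound on the number of iterations is trivial. Indeed, $N=1$ forces $\varepsilon<\frac12$, while a constant hypothesis has error $\frac12$ under a balanced distribution.
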